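# Buying and Selling Nonlinear, Time-Varying Demand Response: Optimal Regret on Every Price Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** An aggregator buys demand reductions at a posted price and sells them in a two-settlement wholesale market. Khezeli and Bitar bounded its regret by $O(\sqrt T\log T)$ for a fixed affine demand curve, and left nonlinear and time-varying curves open. We let the curve be Hölder smooth in price and change with time, weather, or other observed conditions. The wholesale prices and conditions form an arbitrary sequence, so price movements can be confounded with changes in demand. We define a quantity $\Lambda$ that weighs, at each scale, the cost of experimenting against the cost of waiting for the market to reveal the curve. One policy has regret at most $\Lambda$ times a polylogarithmic factor, on every sequence and for every demand model. No policy, even one that knows the sequence in advance, has regret of smaller order than $\Lambda$ throughout a small neighborhood of that model. For drifting curves we obtain exact regret exponents. Slow price variation is worthless, independent variation helps only when the smoothness exceeds $5/2$, and learning is easiest when the price moves at an intermediate speed.

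## 1. Introduction

A demand response (DR) aggregator makes two decisions each day. It posts a price for reductions in consumption, and it commits a quantity to the day-ahead market. Both depend on a demand curve that it must learn from the prices it posts. Khezeli and Bitar [1] formulated this problem for a fixed affine curve. They proved a regret bound of $O(\sqrt T\log T)$ and proposed time-varying and nonlinear curves as the next step.

That step changes the role of the wholesale price. When the wholesale price moves, the best posted price moves with it and traces out the demand curve at no cost. If the curve is nonlinear, a moving price also means that more of it must be learned. If the curve changes, the information may be spurious, because the heat wave that raises the wholesale price also changes the customers' response. This is the classical identification problem [2]. We ask how much the aggregator loses when all three effects are present.

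*Contribution:* We answer this question for each individual sequence of wholesale prices and conditions. Theorem 1 gives one policy whose regret is at most a polylogarithmic factor times a functional $\Lambda$ of the oracle's prices. Theorem 2 gives a lower bound of order $\Lambda$ around every demand model. The results hold for every smoothness $\beta\ge2$, and the shock distribution is unknown. Section 5 evaluates $\Lambda$ and obtains minimax rates under drift and under confounding by weather.

*Related Work:* The role of uninformative prices in parametric models is established in [3, 4]. Bu et al. [5] quantify the value of dispersed historical prices for a fixed affine curve. Nambiar et al. [6] use random price shocks as instruments. Worst-case regret under changing demand or rewards is studied in [7, 8, 9]. Akhavan et al. [10] give minimax rates for concave bandits with Hölder dependence on a context. Fan et al. [11] obtain the rate $T^{(2\beta-1)/(4\beta-3)}$ in a stationary semiparametric pricing model, and our hardest path resembles their finitely supported contexts. To our knowledge, earlier work does not characterize regret sequence by sequence when the curve is both nonlinear and changing.

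We borrow several tools. The estimators come from Donoho's duality for linear functionals [12]. Updating when a volume halves follows [13], and the union bound over short transcripts follows [14]. Our perturbation is a continuous analogue of inverse gap weighting [15]. Summarizing data by convex sets of local polynomials is familiar from Whitney extension theory [16]. The splitting in Section 3.2 is related to data fission [17], but requires no knowledge of the noise law.

*Organization:* Section 2 gives the model and Section 3 the learning scheme. Section 4 contains the policy and the main theorems. Section 5 is an analytical case study. Proofs are in the Appendix.

## 2. Model

### 2.1 Two-Settlement Market Model

On each day $t=1,\dots,T$, with $T\ge2$, the aggregator observes the day-ahead price $\pi_t$ and a vector of *conditions* $y_t\in\mathbb R^d$. It chooses a forward contract $Q_t\in\mathbb R$ and a DR price $p_t\in[0,1]$. Shortfalls and surpluses are settled at real-time prices that are independent of demand and have means $\mu^-$ and $\mu^+$.

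**Assumption 1.** We have $\pi_t\in\Pi=[\underline\pi,\overline\pi]$, where $\max\{0,\mu^+\}<\underline\pi<\overline\pi<\mu^-$ and $\overline\pi\le1$.

The *path* $(\pi_t,y_t)_{t\le T}$ is otherwise an arbitrary deterministic sequence. Random paths independent of the demand shocks are covered by conditioning.

### 2.2 Demand Response Model

With $z_t=(p_t,y_t)$, the demand reduction is
$$D_t=g(z_t)+\varepsilon_t .$$
Fix $\beta\ge2$ and $H\in[0,1]$, and let $k=\lceil\beta\rceil-1$. Derivatives are always taken in price. Let $\mathcal F$ be the set of functions on $[0,1]\times\mathbb R^d$ that satisfy $|f^{(i)}|\le1$ for $0\le i\le k$, and
$$|f^{(k)}(p,y)-f^{(k)}(\tilde p,y)|\le H|p-\tilde p|^{\beta-k},\qquad |f(p,y)-f(p,\tilde y)|\le\|y-\tilde y\|_\infty .$$
This set is convex, symmetric, and compact under locally uniform convergence. Both $f$ and $f'$ are 1-Lipschitz in price. We write
$$[f]_z=|f(z)|+|f'(z)|.$$

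**Assumption 2.** The unknown $g$ lies in the set $\mathcal G$ of functions in $L\mathcal F$ with the following properties. First, $g\ge1/L$ and $g'\ge1/L$. Second, for all $\pi\in\Pi$ and all $y$, the map $p\mapsto(\pi-p)g(p,y)$ is $1/L$-strongly concave, with maximizer $p^*(\pi,y)\in[1/L,1-1/L]$.

Taking $y_t=\eta t$ describes a curve that drifts by at most $L\eta$ per day. Further coordinates can describe weather or season. Fixed affine curves correspond to $\beta=2$, $H=0$ and constant $y_t$.

Let $\alpha(\pi)=(\pi-\mu^+)/(\mu^--\mu^+)$.

**Assumption 3.** The shocks are IID with mean zero and $\mathbb P\{|\varepsilon_t|>u\}\le2e^{-u^2/L}$. Their unknown distribution function $F$ is $L$-Lipschitz. For $\alpha\in\alpha(\Pi)$ and $q=F^{-1}(\alpha)$, we have $|q|\le L$ and $|F(u)-\alpha|\ge\min\{|u-q|,1\}/L$ for all $u$.

The shocks of [1] satisfy this for a suitable $L$. We take $L$ large enough that the standard normal law does too, and that $g_0+\epsilon_0\mathcal F\subset\mathcal G$ for $g_0(p,y)=p+\underline\pi/2$ and some $\epsilon_0>0$. Constants $c,C>0$ depend only on $\beta,d,L,\Pi,\mu^\pm$ and may change between occurrences.

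### 2.3 Aggregator Profit

With $D=g(p,y_t)+\varepsilon_t$, the expected profit is
$$r_t(Q,p)=\pi_tQ+\mu^+\mathbb E[D-Q]^+-\mu^-\mathbb E[Q-D]^+-p\,\mathbb ED .$$
Let $\delta_t(Q,p)=\max r_t-r_t(Q,p)$ be the loss. Put $p_t^*=p^*(\pi_t,y_t)$, $z_t^*=(p_t^*,y_t)$, $\alpha_t=\alpha(\pi_t)$ and $q_t=F^{-1}(\alpha_t)$.

**Lemma 1 (Oracle Policy).** *The oracle posts $p_t^*$ and commits $g(z_t^*)+q_t$. With $\zeta=Q-g(p,y_t)-q_t$,*
$$c\big((p-p_t^*)^2+\min\{\zeta^2,1\}\big)\le\delta_t(Q,p)\le C\big((p-p_t^*)^2+\zeta^2\big).\tag{1}$$
*If $\tilde g\in\mathcal G$ has oracle price $\tilde p_t^*$, then*
$$|\tilde p_t^*-p_t^*|\le L[\tilde g-g]_{z_t^*}.\tag{2}$$

### 2.4 Policy Design and Regret

A policy $\gamma$ chooses $(Q_t,p_t)$, possibly at random, from past observations and $(\pi_t,y_t)$. It knows $T$ and the class parameters. Its regret is
$$\Delta^\gamma(g)=\mathbb E\sum_{t\le T}\delta_t(Q_t,p_t).$$
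For a fixed path and a set $\mathcal S$ of demand models, the *minimax regret* $\Delta^*(\mathcal S)$ is the infimum over policies of the largest regret over $g\in\mathcal S$ and admissible $F$. Since the path is fixed, this infimum includes policies that know it in advance.

## 3. Demand Model Learning

### 3.1 Cells

For each level $j\ge0$, let $A_j=2^{-j}$. Let $h_j$ be the largest number in $\{1,\frac12,\frac14,\dots\}$ with $Hh_j^\beta\le A_j$, and put $\sigma_j=A_j/h_j$. A feature of the demand curve of height $A_j$ has width $h_j$ and slope $\sigma_j$. We omit $j$ when the level is clear. By definition,
$$A\le Ch^\beta,\qquad \sigma\le Ch,\qquad \sigma^2\le CA,\qquad\text{and }A\le CHh^\beta\text{ if }h<1.\tag{3}$$

A *cell* $S$ of level $j$ is the product of a dyadic price interval of length $h$ and a dyadic cube of side $A$. The cells of each level partition $[0,1]\times\mathbb R^d$, and these partitions are nested. Let $2S$ be the closed concentric double of $S$ within the domain. Let $3S$ be the union of $S$ and its neighbors.

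Let $E_Sf\in\mathbb R^{k+1}$ list the values of $f$ at the center of the cube and at $k+1$ equally spaced prices spanning the interval.

The policy uses the levels $j\le J=\lceil2\log_2T\rceil$ and the parameters
$$\ell=\log(2T),\qquad\lambda=\ell^4,\qquad\Gamma=3^{d+1}(J+1)\ell .$$

### 3.2 Splitting the Observations

Posted prices depend on earlier shocks. Since a changing curve has many local degrees of freedom, this feedback can seriously bias an estimator. We control it by giving each cell its own nearly independent reading of every relevant day.

On day $t$ the aggregator holds a nonempty compact set $\mathcal C_t\subset\mathcal G$, defined below, and any member $\widehat g_t$. All selections are made measurably. After choosing $p_t$, it computes a forecast, a margin, and a tolerance:
$$\widehat D_t=\widehat g_t(z_t),\qquad u_t=\max_{\tilde g\in\mathcal C_t}|\tilde g(z_t)-\widehat D_t|,\qquad b_t=\frac{2u_t^2}{\ell\lambda}.$$

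Let $X_t$ be $D_t-\widehat D_t$ clipped to $[-\ell,\ell]$. At most $\Gamma/\ell$ cells of level at most $J$ have $z_t\in3S$. For these cells, draw signs $\xi_{t,S}\in\{-1,1\}$ with joint probability proportional to
$$1+\frac{X_t}{\Gamma}\sum_S\xi_{t,S}.\tag{4}$$
Cell $S$ receives the *reading* $Y_{t,S}=\widehat D_t+\Gamma\xi_{t,S}$. Each reading has a signal of first order in the forecast error. Conditioning on all the other readings changes its mean only at second order.

### 3.3 Curve Estimation

The perturbations that the data near $S$ cannot detect form the set
$$\mathcal N_S(t)=\Big\{f\in\mathcal F:\sum_{s<t:\,z_s\in3S}\big([\,|f(z_s)|-b_s\,]^+\big)^2\le1\Big\}.$$
Put $K_S(t)=E_S\mathcal N_S(t)+[-A,A]^{k+1}$. Both sets are compact, convex and symmetric, and both decrease with $t$.

We use the following standard fact. A compact symmetric convex set of finite dimension contains a basis of its span in which all its points have coordinates in $[-1,1]$. Such an *Auerbach basis* is obtained by maximizing the absolute determinant.

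Cell $S$ *reports* at the start of day $t$ if the volume of $K_S(t)$ has at least halved since its last report, or since day 1 if it has not yet reported. Let $a_0,\dots,a_k$ be the coordinate functionals of an Auerbach basis of $K_S(t)$. For each $i$, choose weights $\theta_s$ on the earlier days with $z_s\in3S$ such that
$$\max_{f\in\mathcal F}\Big|a_i(E_Sf)-\sum_s\theta_sf(z_s)\Big|+\|\theta\|_2+\sum_sb_s|\theta_s|\le1.\tag{5}$$
Such weights exist (Appendix B). The basis and weights are chosen from the $z_s$ and $b_s$ alone. The cell reports the integer $\rho_i$ nearest to $\sum_s\theta_sY_{s,S}$.

The set $\mathcal C_t$ consists of all $\tilde g\in\mathcal G$ that satisfy $|a_i(E_S\tilde g)-\rho_i|\le2\lambda$, for all $i$, in the latest report of every cell. If no model does, let $\mathcal C_t=\mathcal G$.

**Lemma 2 (Coverage).** *For $T\ge C$, under the policy of Section 4.1, $g\in\mathcal C_t$ for all $t\le T$ with probability at least $1-1/T$.*

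### 3.4 Quantile Estimation

As in [1], we estimate quantiles from residuals. Let $\widehat q_1=0$. For $t\ge2$, let $\widehat q_t$ be the empirical $\alpha_t$-quantile of $(D_s-\widehat D_s)_{s<t}$, clipped to $[-L,L]$.

## 4. Learning to Buy and Sell with Optimal Regret

### 4.1 Heavy-Tailed Perturbed Myopic Policy (HPMP)

Let $\widehat p_t$ be the oracle price of $\widehat g_t$, and define the width
$$w_t=T^{-1/2}+\max_{\tilde g\in\mathcal C_t}[\tilde g-\widehat g_t]_{(\widehat p_t,y_t)} .$$
Draw an independent $Z_t$ with density $(1+|z|)^{-3}$ on $\mathbb R$. The HPMP sets
$$p_t=\widehat p_t+w_tZ_t\ \text{ clipped to }[0,1],\qquad Q_t=\widehat D_t+\widehat q_t .$$
The tail of $Z_t$ makes the policy spend about $w_t^2$ on experiments at every dyadic distance between $w_t$ and 1.

### 4.2 The Cost of Learning

**Definition 1 (Decoy).** A *decoy* for a cell $S$ is a function $\phi\in\mathcal F$, together with a day $\tau\le T$, such that
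$$|\phi|\le A\text{ on }2S,\qquad\sum_{t\le\tau:\,z_t^*\in2S}\phi(z_t^*)^2\le1 .$$
Let $\kappa_S$ be the supremum over decoys of $\sum_{t\le\tau:\,z_t^*\in S}[\phi]_{z_t^*}^2$.

Until day $\tau$, the oracle's own observations near $S$ cannot reliably separate $g$ from $g+\phi$. Thus $\kappa_S$ is the cost of waiting for the market to reveal the curve. The alternative is to run $A^{-2}$ experiments, each costing $h^2$, for a total of $\sigma^{-2}$. Taking the cheaper option in each cell gives
$$\boxed{\ \Lambda(g)=\sup_{j\ge0}\ \sum_{S\text{ of level }j}\min\{\sigma_j^{-2},\kappa_S\}.\ }$$
This depends on $g$ and the path only through $z_1^*,\dots,z_T^*$. The decoy $\phi\equiv1$, $\tau=1$ at level 0 shows that $\Lambda\ge1$.

### 4.3 Matching Bounds on Regret

**Theorem 1 (Upper Bound).** *For every path, every $g\in\mathcal G$ and every admissible shock law, the HPMP satisfies*
$$\Delta^\gamma(g)\le C\,\Lambda(g)\log^{36}(2T).$$

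**Theorem 2 (Lower Bound).** *Let the shocks be standard normal. Fix any path, any $g\in\mathcal G$ and any $\epsilon\in(0,1]$. Every policy, even one designed with knowledge of the path and of $g$, satisfies*
$$\sup_{\tilde g\in g+\epsilon\mathcal F}\Delta^\gamma(\tilde g)\ge c\,\epsilon^2\Lambda(g).$$

Consequently, for every path and every $\mathcal S\subset\mathcal G$,
$$\Delta^*(\mathcal S)\le C\ell^{36}\sup_{g\in\mathcal S}\Lambda(g)\le C\epsilon^{-2}\ell^{36}\,\Delta^*(\mathcal S+\epsilon\mathcal F).$$
So $\Lambda$ determines the minimax regret of every set of models, up to logarithmic factors and an enlargement that can be as small as $\epsilon=1/\ell$. The policy knows neither $\mathcal S$ nor the future of the path.

**Remark 1 (Fixed Affine Demand).** For fixed affine curves, one cell is visited at each level. The best decoy with deadline $\tau$ has slope of order $\min\{A,(\tau V_\tau)^{-1/2}\}$, where $V_\tau$ is the sample variance of $\pi_1,\dots,\pi_\tau$. Hence $\Lambda\asymp\max_{\tau\le T}\min\{\sqrt\tau,1/V_\tau\}$.

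**Remark 2 (Scope).** We have not optimized the logarithmic factor, and for fixed affine demand with a constant price the bound of [1] is better. We do not claim that the HPMP runs in polynomial time. Theorem 2 uses normal shocks, which Assumption 3 admits but the bounded-support assumption of [1] does not.

## 5. Analytical Case Study

In this section $H=1$. All rates hold up to polylogarithmic factors in $T$ and are attained by the HPMP.

**Corollary 1 (Drift).** *Let $y_t=\eta t$ with $1/T\le\eta\le1$. The minimax regret per day, $\Delta^*(\mathcal G)/T$, has the following order.*

| | Wholesale price path | Regret per day |
|---|---|---|
| (a) | The hardest path | $\eta^{(2\beta-2)/(5\beta-3)}$ |
| (b) | Any path with daily steps at most $\eta^{(4\beta-3)/(5\beta-4)}$ | $\eta^{(2\beta-2)/(5\beta-4)}$ |
| (c) | IID uniform on $\Pi$, with probability at least $1-C/T$ | $\eta^{(2\beta-2)/(3\beta+1)}$ |
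| (d) | The easiest path | $\eta^{(2\beta-2)/(3\beta)}$ |

*(e) If the price sweeps back and forth across $\Pi$ at constant speed $\nu\in(0,\sqrt\eta\,]$, the order is*
$$\min\Big\{\eta^{\frac{2\beta-2}{5\beta-4}},\frac{\eta^2}{\nu^2}\Big\}+\min\Big\{\nu^{\frac{2\beta-2}{2\beta+1}},\eta^{\frac{2\beta-2}{3\beta+1}}\Big\}.\tag{6}$$

**Corollary 2 (Confounding by Weather).** *Let the $y_t$ be IID uniform on $[0,1]^d$, and let $\pi_t$ be any fixed 1-Lipschitz function of $y_t$, possibly constant. With probability at least $1-C/T$, the minimax regret has order $T^{1-(2\beta-2)/((d+4)\beta-4)}$.*

### 5.1 Discussion

A path in (b) can cross the entire price range polynomially many times, yet it is no better than a constant price. Drift can imitate everything that such a path reveals. Corollary 2 shows the same for rapid price variation that is explained by the weather.

Comparing (b) with (c), independent variation improves on a constant price exactly when $\beta>5/2$. Below that threshold it makes regret worse.

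Formula (6) has four regimes. As the speed grows, regret stays flat, falls as $\nu^{-2}$, rises, and then levels off. At $\nu=\eta^{(2\beta+1)/(3\beta)}$ it reaches the smallest order possible for any path. The price is then fast enough to separate slope from drift, and slow enough to collect data where they are needed.

For $\beta=3$ and $\eta=1/T$, the total regrets in (a)–(d) are $T^{2/3}$, $T^{7/11}$, $T^{3/5}$ and $T^{5/9}$.

## 6. Conclusion

We have characterized the regret of buying and selling demand response when the demand curve is nonlinear and changes with observed conditions. On every path, the cost of learning is the cheaper of experimenting and waiting, summed over cells at the worst scale. One causal policy attains it up to logarithmic factors. An efficient implementation, and the case of an unknown rate of change, are left open.

## Appendix A. Proof of Lemma 1 and an Interpolation Inequality

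Let $v_t(p)=(\pi_t-p)g(p,y_t)$. As in [1], the profit is $v_t(p)$ plus a function of $u=Q-g(p,y_t)$ whose derivative is $(\mu^--\mu^+)(\alpha_t-F(u))$. Hence
$$\delta_t(Q,p)=v_t(p_t^*)-v_t(p)+(\mu^--\mu^+)\int_{q_t}^{q_t+\zeta}(F(u)-\alpha_t)\,du .$$
The function $v_t$ is strongly concave, has a Lipschitz derivative, and has an interior maximizer. Together with Assumption 3, this gives (1).

For (2), put $f=\tilde g-g$ and define $\tilde v_t$ from $\tilde g$. Then
$$|\tilde v_t'(p_t^*)|=|(\pi_t-p_t^*)f'(z_t^*)-f(z_t^*)|\le[f]_{z_t^*},$$
and strong concavity of $\tilde v_t$ finishes the proof. ∎

The following inequality is used throughout. Let $h\le1$, $Hh^\beta\le A$ and $f\in a\mathcal F$. Take $k+1$ points $z^0,\dots,z^k$ within $Ch$ of $z$ in price and within $CA$ of $z$ in conditions. Suppose that their prices are at least $ch$ apart. Then
$$h^i|f^{(i)}(z)|\le C\big(aA+\max_l|f(z^l)|\big),\qquad0\le i\le k.\tag{7}$$
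To see this, take the degree-$k$ Taylor polynomial of $f$ in price at $z$. At the price of $z^l$ it differs from $f(z^l)$ by at most $CaA$. Lagrange interpolation then bounds its coefficients.

## Appendix B. Proof of Lemma 2

*Existence of the weights.* The constraint defining $\mathcal N_S(t)$ says that the vector $(f(z_s))_s$ lies in the sum of the Euclidean unit ball and the box $\prod_s[-b_s,b_s]$. This sum has the origin in its interior, and its support function is $\|\theta\|_2+\sum_sb_s|\theta_s|$. By finite-dimensional convex duality, the minimum over $\theta$ of the left side of (5) is attained and equals $\max_{f\in\mathcal N_S(t)}a_i(E_Sf)$. This is at most 1.

*Counting.* We have $[-A,A]^{k+1}\subset K_S(t)\subset[-2,2]^{k+1}$, so each cell reports at most $C\ell$ times. Since $\|\theta\|_2\le1$, each reported integer has size at most $\sqrt T(L+\Gamma)+1$. A cell therefore has at most $e^{C\ell^2}$ possible lists of reported values.

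By (3), $h_J\ge c/T$. So at most $C\ell T^2$ cells of level at most $J$ have $3S$ meeting one of the segments $[0,1]\times\{y_t\}$. No other cell receives a reading.

*Conditional means.* Let $e_t=g(z_t)-\widehat D_t$, so $|e_t|\le2L$. Given the past and $p_t$, the mean $\bar e_t$ of $X_t$ is a function of $e_t$. The tail bound on the shocks gives $|\bar e_t-e_t|\le1/T$ for large $T$. After averaging over the shock, the signs have law (4) with $\bar e_t$ in place of $X_t$.

Fix $S$, and let $\Sigma$ be the sum of the other signs, so $|\Sigma|\le\Gamma/\ell$. Given those signs, $\Gamma\xi_{t,S}$ has mean
$$\frac{\bar e_t}{1+\bar e_t\Sigma/\Gamma}.$$
The corresponding conditional mean $\bar Y_{t,S}$ of the reading thus satisfies
$$|\bar Y_{t,S}-g(z_t)|\le2e_t^2/\ell+C/T.\tag{8}$$

*Concentration.* Prices depend on the shocks only through the signs, so we may generate the pricing process as follows. Each day, first draw the signs of the cells other than $S$ from their joint marginal law. Then draw the sign of $S$ from its conditional law. Use separate independent uniform variables for the two steps. Let $\Omega$ consist of all the $Z_t$ and all the uniform variables of the first step.

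Fix a list of possible reported values for $S$. Consider the fictitious run in which $S$ reports these values regardless of its readings. In that run, the points $z_t$, forecasts, margins, report days, weights and other cells' signs are all functions of $\Omega$. Given $\Omega$, the readings of $S$ are independent, with means $\bar Y_{s,S}$. For each weight vector used in the run, Hoeffding's inequality shows that
$$\Big|\sum_s\theta_s(Y_{s,S}-\bar Y_{s,S})\Big|\le\frac\lambda2\|\theta\|_2\tag{9}$$
fails with probability at most $2e^{-\lambda^2/(8\Gamma^2)}\le2e^{-c\ell^4}$.

The real run coincides with the fictitious run for its own list. A union bound over lists, weight vectors and cells shows that (9) holds in all real reports with probability at least $1-1/T$.

*Induction.* Work on this event, and suppose that $g\in\mathcal C_s$ for all $s<t$. Then $|e_s|\le u_s$, so the right side of (8) on day $s$ is at most $\lambda b_s+C/T$. Since $g\in L\mathcal F$, inequalities (5), (8) and (9) give
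$$\Big|\sum_s\theta_sY_{s,S}-a_i(E_Sg)\Big|\le\lambda$$
in every report up to day $t$, for large $T$. Rounding adds at most $1/2$, so $g\in\mathcal C_t$. ∎

## Appendix C. Proof of Theorem 1

Daily losses are bounded and $\Lambda\ge1$, so we may assume that $T$ exceeds any fixed constant.

Divide the price interval of each cell into $2k+1$ equal parts. The $k+1$ odd-numbered parts, each multiplied by the cell's cube, are its *strips*. For a strip $U$, let $P_s(U)$ be the probability that $z_s\in U$ given the past. The process
$$\exp\sum_{s<t}\big(\tfrac12P_s(U)-\mathbf 1\{z_s\in U\}\big)$$
is a supermartingale. Apply the maximal inequality and a union bound over the cells counted in Appendix B. With probability at least $1-1/T$,
$$\sum_{s<t}P_s(U)\le2\,\#\{s<t:z_s\in U\}+10\ell\quad\text{for all }U\text{ and }t.\tag{10}$$
Steps 1–5 are deterministic on the event that (10) and the conclusion of Lemma 2 hold.

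**Step 1: A few functions describe the uncertainty in a cell.** The reports of $S$ divide the days into at most $C\ell$ *epochs*, each beginning on day 1 or on a report day. Consider an epoch $[t_0,\tau]$, and choose an Auerbach basis $x_0,\dots,x_k$ of $K_S(\tau)$.

In these coordinates $K_S(\tau)$ has volume at most $2^{k+1}$, so $K_S(t_0)$ has volume at most $2^{k+2}$. Suppose a point of $K_S(t_0)$ has a coordinate of size $a$. Together with the other basis vectors, it spans a cross-polytope of volume $2^{k+1}a/(k+1)!$ inside $K_S(t_0)$. Hence $a\le C$.

Choose *pivots* $f_i\in\mathcal N_S(\tau)$ with $\|E_Sf_i-x_i\|_\infty\le A$. Let $t$ lie in the epoch, and let $f$ be a difference of two members of $\mathcal C_t$. The latest report gives $E_Sf\in C\lambda K_S(t_0)$. If there has been no report, this follows from $f\in2L\mathcal F$. Therefore $E_Sf=\sum_ic_ix_i$ with $|c_i|\le C\lambda$. Put $f^S=\sum_ic_if_i$. By convexity and (7),
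$$f^S\in C\lambda\,\mathcal N_S(\tau),\qquad|f-f^S|\le C\lambda A\ \text{ on }3S.\tag{11}$$

**Step 2: The tolerances are small.** Suppose $z_t\in3S$. By (11),
$$u_t\le C_1\lambda\big(A+\max_i|f_i(z_t)|\big)$$
for a constant $C_1$. Also $b_t\le4Lu_t/(\ell\lambda)$. So for large $T$, whenever $u_t>2C_1\lambda A$,
$$u_t\le4C_1\lambda\max_i\,[\,|f_i(z_t)|-b_t\,]^+ .$$
Square this and sum over each epoch, using $f_i\in\mathcal N_S(\tau)$. The last day of an epoch contributes at most $4L^2$. We obtain
$$\sum_{t:\,z_t\in3S}u_t^2\,\mathbf 1\{u_t>2C_1\lambda A\}\le C\ell\lambda^2.\tag{12}$$
Splitting $\sum u_t^4$ at the same threshold gives
$$\sum_{t:\,z_t\in3S}b_t^2\le C\Big(1+A^2\sum_{t:\,z_t\in3S}u_t^2\Big).\tag{13}$$
Moreover, $b_t>A$ implies $u_t>\ell\lambda A/(4L)$. By (12), at most $C/(\ell A^2)\le A^{-2}$ days with $z_t\in3S$ have $b_t>A$.

Call $S$ *explored* on day $t$ if each of its strips contains at least $2A^{-2}$ of the points $z_1,\dots,z_{t-1}$. In that case each strip has at least $A^{-2}$ visits with $b_s\le A$. Every member of $\mathcal N_S(t)$ is therefore at most $2A$ in absolute value at some point of each strip. By (7) and (11), every difference $f$ of two members of $\mathcal C_t$ satisfies
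$$|f|\le C\lambda A\ \text{ on }3S\quad\text{if }S\text{ is explored.}\tag{14}$$

**Step 3: Each day is charged to a cell.** Days with $w_t\le2T^{-1/2}$ contribute at most 4 to $W=\sum_tw_t^2$. Consider any other day, and let $\tilde g$ attain the maximum defining $w_t$. By (2),
$$w_t\le2[\tilde g-\widehat g_t]_{z_t^*}+C|\widehat p_t-p_t^*|\le2[\tilde g-\widehat g_t]_{z_t^*}+C[\widehat g_t-g]_{z_t^*}.$$
So some difference $f$ of two members of $\mathcal C_t$ has $w_t\le C[f]_{z_t^*}$.

Let $S_0\supset\dots\supset S_J$ be the cells containing $z_t^*$. Let $i$ be the finest level at which this cell is explored, with $i=-1$ if there is none. We have $\sigma_J\le C/T$, so (14) and (7) rule out $i=J$. Define
$$\phi_{i+1}=f^{S_{i+1}},\qquad\phi_j=f^{S_j}-f^{S_{j-1}}\quad(i+1<j\le J).$$
Since $3S_j\subset3S_{j-1}$, (11) and (14) give $|\phi_j|\le C\lambda A_j$ on $3S_j$. For $j=0$ this holds because $A_0=1$.

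The $\phi_j$ sum to $f^{S_J}$, and $[f-f^{S_J}]_{z_t^*}\le C\lambda/T$ is negligible compared with $w_t$. Hence some $j>i$ satisfies
$$w_t\le C\ell\,[\phi_j]_{z_t^*}\le C\ell\lambda\sigma_j.\tag{15}$$
Charge day $t$ to this unexplored cell $S_j$. Let $W_S$ be the sum of $w_t^2$ over the days charged to $S$.

**Step 4: The cost of experimenting bounds $W_S$.** Applying (2) with the two models exchanged gives $|\widehat p_t-p_t^*|\le Lw_t$. On a day charged to $S$, (15) and (3) give $w_t\le C\ell^5h$. The density of $p_t$ at $p\in(0,1)$ is $w_t^2/(w_t+|p-\widehat p_t|)^3$. So every strip $U$ of $S$ has
$$P_t(U)\ge\frac{c\,w_t^2}{\ell^{15}h^2}.$$
On the last day charged to $S$, some strip has fewer than $2A^{-2}$ visits. Apply (10) to that strip, and bound the last day's width by a constant. This yields
$$W_S\le C\ell^{16}\sigma^{-2}.\tag{16}$$

**Step 5: The cost of waiting bounds $W_S$.** Put
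$$R_S=\sum_{t:\,z_t^*\in2S}(p_t-p_t^*)^2+\sum_{t:\,z_t\in3S}u_t^2 .$$
The epochs of $S$ and of its parent, if it has one, cut the days into at most $C\ell$ intervals. Fix such an interval, with last day $\tau$. Let $\mathcal B$ be the set of functions that

- lie in the span of the current pivots of $S$ and its parent,
- belong to $\mathcal N_S(\tau)$, and
- are bounded by $A$ in absolute value on $3S$.

This set is compact, convex and symmetric, and has dimension at most $2k+2$. The parent's pivots belong to $\mathcal N_S(\tau)$, because its data include those of $S$. So for each day of the interval charged to $S$, the function in (15) lies in $C\lambda\mathcal B$. Expanding it in an Auerbach basis $\{\psi_l\}$ of $\mathcal B$ gives
$$w_t^2\le C\ell^2\lambda^2\sum_l[\psi_l]_{z_t^*}^2.\tag{17}$$

We now rescale each $\psi\in\mathcal B$ into a decoy. By (7), $|\psi'|\le C\sigma$ on $3S$. Let $z_t^*\in2S$. If $|p_t-p_t^*|<h/2$, then $z_t\in3S$ and
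$$|\psi(z_t^*)|\le[\,|\psi(z_t)|-b_t\,]^++b_t+C\sigma|p_t-p_t^*| .$$
Otherwise $|\psi(z_t^*)|\le A\le2\sigma|p_t-p_t^*|$. Square and sum these bounds over $t<\tau$, and note that day $\tau$ contributes at most 1. Using $\psi\in\mathcal N_S(\tau)$, (13) and $A\le\sigma$, we get
$$\sum_{t\le\tau:\,z_t^*\in2S}\psi(z_t^*)^2\le C(1+\sigma^2R_S).$$
Dividing $\psi$ by the square root of the right side gives a decoy. Summing (17) over days and intervals, we conclude that
$$W_S\le C\ell^{11}(1+\sigma^2R_S)\kappa_S.\tag{18}$$

**Step 6: Summation.** Let $\Lambda_S=\min\{\sigma^{-2},\kappa_S\}$. Bounds (16) and (18) imply
$$W_S\le C\ell^{16}\big(\Lambda_S+\sqrt{R_S\Lambda_S}\big).$$
This is immediate if $\kappa_S\ge\sigma^{-2}$. Otherwise it follows from $\min\{\sigma^{-2},\sigma^2R_S\kappa_S\}\le\sqrt{R_S\kappa_S}$.

Let $R=\sum_t\big((p_t-p_t^*)^2+u_t^2\big)$. Over the cells of level at most $J$, we have $\sum_S\Lambda_S\le C\ell\Lambda$ and $\sum_SR_S\le C\ell R$. By Cauchy–Schwarz,
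$$W\le C\ell^{17}\big(\Lambda+\sqrt{\Lambda R}\big).$$

In the other direction, both $|p_t-p_t^*|$ and $u_t$ are at most $C(w_t+|p_t-\widehat p_t|)$. Given the past, the mean of $(p_t-\widehat p_t)^2$ is at most that of $\min\{1,w_t^2Z_t^2\}$. This is at most $C\ell w_t^2$, since $w_t\ge T^{-1/2}$. The exceptional event has probability at most $2/T$, and $R,W\le CT$ always. Hence
$$\mathbb ER\le C\ell\,\mathbb EW+C\le C\ell^{18}\big(\Lambda+\sqrt{\Lambda\,\mathbb ER}\big),$$
which gives $\mathbb ER\le C\ell^{36}\Lambda$.

**Step 7: The contract.** The residual on day $s$ is $\varepsilon_s+e_s$, and $e_s$ is determined before the shock. Let $\widehat F_t$ be the empirical distribution function of the first $t$ residuals. Apply Azuma's inequality at the points $F^{-1}(i/T)$, $0<i<T$, and use monotonicity and the Lipschitz property of $F$. With probability at least $1-1/T$, for all $t$,
$$\|\widehat F_t-F\|_\infty\le C\sqrt{\ell/t}+\frac Lt\sum_{s\le t}|e_s| .$$
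Assumption 3 gives $|\widehat q_{t+1}-q_{t+1}|\le C\|\widehat F_t-F\|_\infty$. Hardy's inequality states that $\sum_t(t^{-1}\sum_{s\le t}|e_s|)^2\le4\sum_te_t^2$. Therefore
$$\mathbb E\sum_t(\widehat q_t-q_t)^2\le C\ell^2+C\,\mathbb E\sum_te_t^2 .$$
Finally, $|e_t|\le u_t$ on the event of Lemma 2. By (1), the regret is at most $C(\mathbb ER+\ell^2)\le C\ell^{36}\Lambda$. ∎

## Appendix D. Proof of Theorem 2

We use Assouad's method. Fix a level. Color its cells by their indices modulo 3, and keep the color with the largest sum of $\Lambda_S=\min\{\sigma^{-2},\kappa_S\}$. The sets $2S$ of the kept cells are disjoint. For each kept cell with $\kappa_S>0$, choose a decoy $(\phi_S,\tau_S)$ attaining at least $\kappa_S/2$.

*The alternatives.* Let $\chi_S$ be a fixed smooth cutoff with values in $[0,1]$, rescaled to equal 1 on $S$ and vanish outside $2S$. If $h=1$, take it constant in price. Put $\psi_S=c_0\epsilon\chi_S\phi_S$. For a binary vector $\omega$, let
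$$g^\omega=g+\sum_S\omega_S\psi_S .$$

By (7), $|\phi_S^{(i)}|\le CA/h^i$ on $2S$. The product rule gives the same bounds for $\chi_S\phi_S$. Its Hölder constant is at most $H$ if $h=1$, and at most $C(H+A/h^\beta)\le CH$ otherwise. It is $C$-Lipschitz in the conditions, because $|\phi_S|\le A$ on $2S$. Since the supports are disjoint, $g^\omega-g\in Cc_0\epsilon\mathcal F$.

Choose $c_0$ small. Then $g^\omega\in g+\epsilon\mathcal F$, and each function $(\pi_t-p)g^\omega(p,y_t)$ is $1/(2L)$-strongly concave with an interior maximizer $p_t^\omega$. So (1) holds for $g^\omega$. Write $z_t^\omega=(p_t^\omega,y_t)$.

Fix $S$ and $\omega$ with $\omega_S=0$, and let $\omega'$ differ from $\omega$ only at $S$. The functions $g^\omega$ and $g$ agree near $2S$. By the first-order condition,
$$z_t^\omega=z_t^*\quad\text{whenever either point lies in }2S.\tag{19}$$

*Separation.* Let $z_t^*\in S$. By (1), the losses of any action $(Q,p)$ under $g^\omega$ and $g^{\omega'}$ sum to at least
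$$c\big((p-p_t^*)^2+(p-p_t^{\omega'})^2+\psi_S(p,y_t)^2\big).$$
The last term arises because the two values of $\zeta$ differ by $\psi_S(p,y_t)$. Furthermore,
$$|\psi_S(z_t^*)|\le|\psi_S(p,y_t)|+C|p-p_t^*|,$$
$$|(\pi_t-p_t^*)\psi_S'(z_t^*)-\psi_S(z_t^*)|\le C|p_t^{\omega'}-p_t^*| .$$
The second bound holds because its left side is the absolute derivative of $(\pi_t-p)g^{\omega'}(p,y_t)$ at $p_t^*$. Since $\pi_t-p_t^*=g(z_t^*)/g'(z_t^*)\ge L^{-2}$, the two losses sum to at least $c[\psi_S]_{z_t^*}^2$.

Let $B_S^\omega$ be the expected loss under $g^\omega$ on the days $t\le\tau_S$ with $z_t^*\in S$. Let $\mathrm{KL}$ be the divergence from the law of the history through $\tau_S$ under $\omega$ to that under $\omega'$. The inequality $\int\min(dP,dP')\ge\frac12e^{-\mathrm{KL}(P\|P')}$ [18, Lemma 2.6] gives
$$B_S^\omega+B_S^{\omega'}\ge c\,\epsilon^2\kappa_S\,e^{-\mathrm{KL}}.\tag{20}$$

*Information.* Let $l_{t,S}$ be the length of the part of the segment from $z_t$ to $z_t^\omega$ that lies in $2S$. Put $I_S^\omega=\mathbb E_\omega\sum_tl_{t,S}^2$. We have $|\psi_S(z_t)|\le|\psi_S(z_t^\omega)|+C\sigma l_{t,S}$. The chain rule, (19) and the definition of a decoy give
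$$\mathrm{KL}=\frac12\,\mathbb E_\omega\sum_{t\le\tau_S}\psi_S(z_t)^2\le1+C\sigma^2I_S^\omega .$$
So either $I_S^\omega\ge\sigma^{-2}$ or $\mathrm{KL}\le C$. In both cases, using (20),
$$I_S^\omega+B_S^\omega+B_S^{\omega'}\ge c\,\epsilon^2\Lambda_S.\tag{21}$$

For every $\omega$, disjointness gives $\sum_SB_S^\omega\le\Delta^\gamma(g^\omega)$ and
$$\sum_SI_S^\omega\le\mathbb E_\omega\sum_t(p_t-p_t^\omega)^2\le C\Delta^\gamma(g^\omega).$$
Averaging (21) over $\omega$ and summing over $S$ yields $\max_\omega\Delta^\gamma(g^\omega)\ge c\epsilon^2\sum_S\Lambda_S$. The kept color carries at least a $3^{-d-1}$ fraction of the level's sum, and the level was arbitrary. ∎

## Appendix E. Proof of Corollaries 1 and 2

By Theorems 1 and 2, it suffices to bound $\Lambda(g_0)$ from below and $\sup_{g\in\mathcal G}\Lambda(g)$ from above. Here $A\asymp h^\beta$ and $\sigma\asymp h^{\beta-1}$. Let $n_S$ be the number of days with $z_t^*\in S$. Put $\bar\sigma=\eta^{(\beta-1)/(5\beta-4)}$, so that the step bound in (b) is $\eta/\bar\sigma$.

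**Lower bounds.** For $g_0$, we have $p_t^*=\pi_t/2-\underline\pi/4$. Either of the following conditions, at a single level, implies $\Lambda(g_0)\ge cT\sigma^2$.

- *Tracking.* Every cell has $n_S\le C\sigma^{-4}$, and some $\phi\in\mathcal F$ with $|\phi|\le A$ has $\phi(z_t^*)=0$ and $|\phi'(z_t^*)|\ge c\sigma$ for all $t$.
- *Sparsity.* Every cell has $n_S\le CA^{-2}$. Here the decoy is $cA\sin((p-p_S)/h)$, where $p_S$ is the central price of $S$.

In both cases $\kappa_S\ge c\sigma^2n_S$ and $\sigma^2n_S\le C\sigma^{-2}$, which proves the implication. We apply these conditions as follows.

For (a), take $h\asymp\eta^{1/(5\beta-3)}$, with a small constant. Let $p_t^*$ cycle through the $\asymp1/h$ multiples of $h$ in its range. Then $n_S\le C(1+Ah/\eta)\le C\sigma^{-4}$. Tracking holds with a sine wave of period $h$ and amplitude $cA$.

For (b) and the first term of (6), suppose the daily steps are at most $\nu$, and take $\sigma\asymp\min\{\bar\sigma,\eta/\nu\}$. Then $n_S\le1+A/\eta\le C\sigma^{-4}$. Let $x(y)$ be a $(\nu/\eta)$-Lipschitz interpolation of $x(\eta t)=p_t^*$. Tracking holds with $\phi=cA\sin((p-x(y))/h)$.

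For (c), take $h\asymp\eta^{1/(3\beta+1)}/\ell$. Chernoff's bound gives $n_S\le C(Ah/\eta+\ell)\le CA^{-2}$ for all cells, with the stated probability.

For (d), take $A\asymp\eta^{1/3}$. Every path has $n_S\le1+A/\eta\le CA^{-2}$.

For the second term of (6), take $h\asymp\min\{\nu^{1/(2\beta+1)},\eta^{1/(3\beta+1)}\}$. Since $\nu\le Ch$, counting passes through a cell gives $n_S\le C(h/\nu)(1+\nu A/\eta)\le CA^{-2}$.

For Corollary 2, choose the level with $TA^d\asymp\sigma^{-4}$. Chernoff's bound gives $n_S\le C\sigma^{-4}$. The oracle price is a 1-Lipschitz function $x(y)$ of the conditions, so tracking holds as in (b).

**Upper bounds by counting cells.** Fix $g\in\mathcal G$. The first-order condition and Assumption 2 show that $p^*(\cdot,y)$ is increasing and bi-Lipschitz. Apply (2) and (7) to the two curves $g(\cdot,y)$ and $g(\cdot,\tilde y)$. For $\|y-\tilde y\|_\infty\le1$, this gives
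$$|p^*(\pi,y)-p^*(\pi,\tilde y)|\le C\|y-\tilde y\|_\infty^{1-1/\beta}.\tag{22}$$
Let $N$ be the number of cells of a given level with $n_S>0$. By (7), $\kappa_S\le C\sigma^2n_S$. The level therefore contributes at most
$$C\min\{T\sigma^2,N\sigma^{-2}\}.\tag{23}$$
Under drift, the conditions meet at most $CT\eta/A$ dyadic intervals. Together with (22), this gives
$$N\le\frac{CT\eta}{Ah}\ \text{ always},\qquad N\le CT\Big(\frac\eta A+\frac\nu h\Big)\ \text{ if the steps are at most }\nu.\tag{24}$$
Maximizing (23) over levels proves (a) and (b). It also proves (e) when $\nu\le\eta/\bar\sigma$. In Corollary 2, (22) gives $N\le CA^{-d}$, and (23) gives the stated rate.

**Upper bounds for informative paths.** It remains to treat (c), and (e) with $\nu>\eta/\bar\sigma$. Case (d) then follows from (e) with $\nu=\eta^{(2\beta+1)/(3\beta)}$.

We choose a scale $h_*$, with $A_*=h_*^\beta$ and $\sigma_*=h_*^{\beta-1}$, and a run length $m$. Let $C_0$ be a large constant.

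- In (c), take $h_*=\ell\eta^{1/(3\beta+1)}$ and $m=\lceil C\ell/h_*\rceil$.
- In (e), let $\sigma_*^2$ be $C_0^2$ times (6), and take $m=\lfloor h_*/\nu\rflo­or$.

We show that $\Lambda\le CT\sigma_*^2$. By (23), we may assume that $h_*$ is below a small constant, and we need only consider levels with $h\ge Ch_*$. In both cases $\eta m\le A_*/C_0$. In (e), we also have $\eta\le\nu\sigma_*$, and either $\nu\le h_*^{2\beta+1}$ or $\eta\le h_*^{3\beta+1}$. In particular $\nu\le h_*^2$ and $\eta\le A_*^3$.

For each $t>m$, there is a set $\mathcal D_t$ of days in $[t-m,t)$ with the following properties, for a suitable $n_*$:

- its wholesale prices lie within $Ch_*$ of $\pi_t$;
- it consists of $k+1$ groups of at least $n_*$ days each, and prices in different groups are at least $ch_*$ apart;
- each day belongs to at most $Cn_*$ of the sets $\mathcal D_t$.

In (e), take $n_*\asymp m$ and select the groups from a monotone part of the run, which can be chosen to contain at least half its days. In (c), take $n_*\asymp\ell$ and partition $\Pi$ into intervals of length $\asymp h_*$. By Chernoff's bound, with the stated probability each interval receives $\asymp\ell$ prices in every run of $m$ days.

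By (22) and the choice of $C_0$, the oracle prices of different groups are also $ch_*$ apart, and all lie within $Ch_*$ of $p_t^*$. For a decoy $\phi$, apply (7) at the point of each group where $|\phi|$ is smallest:
$$[\phi]_{z_t^*}^2\le C\sigma_*^2+\frac{C}{h_*^2n_*}\sum_{s\in\mathcal D_t}\phi(z_s^*)^2 .$$
If $z_t^*\in S$, all these points lie in $2S$. Summing over $m<t\le\tau$ shows that these days contribute at most $C(\sigma_*^2n_S+h_*^{-2})$ to $\kappa_S$. By (24) and the inequalities above, $Nh_*^{-2}\le CT\sigma_*^2$. Their total contribution is therefore at most $CT\sigma_*^2$.

Finally, consider the first $m$ days. In (c), they contribute at most $Cm\le C\sigma_*^2/\eta\le CT\sigma_*^2$. In (e), they meet at most $C$ cells. They therefore contribute at most
$$C\min\{\sigma^{-2},\sigma^2m\}\le C\sqrt{A_*/\eta}\le CA_*^2/\eta\le CT\sigma_*^2,$$
where we used $\eta\le A_*^3$ and $\eta\ge1/T$. ∎
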